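# Optimal Bounds for Online Sum-Product Computation over Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of maintaining exact marginals in a tree-structured Markov random field while data arrive online. With $k$ labels, the algorithm of Herbster, Pasteris and Vitale accesses $\mathcal O(k^2\chi^*(T))$ stored numbers per trial, where $\chi^*(T)$ is the height of an optimal hierarchical cover of the tree $T$. We prove a matching lower bound for every tree, every $k$ and almost all parameters. The bound is unconditional. It applies to all algorithms that use real arithmetic and comparisons, even with unlimited preprocessing and advance knowledge of the requested vertices. In addition we i) find the optimal cost for every distribution of requests on a tree; ii) show that for fixed $k$ the optimal time on every graph of bounded treewidth is proportional to its treedepth; and iii) give an online algorithm for such graphs which, on every long request sequence, is within a factor $\mathcal O((\log\log n)^2)$ of every algorithm.

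## 1 Introduction

Inference in a graphical model is often repeated many times on slowly changing data. Belief propagation [2] finds a marginal on a tree with $n$ vertices in time linear in $n$, and caching reduces this to $\mathcal O(\log n)$ per change [3]. Herbster, Pasteris and Vitale [1] showed that the shape of the tree matters. Their algorithm runs in time linear in the height $\chi^*(T)$ of an optimal hierarchical cover, which ranges from $1$ to about $\log n$.

That cover is optimal among covers. An algorithm, however, need not use a cover. It may invert matrices, cache quantities that belong to no subtree, or reorganise itself as requests arrive. We ask whether $\chi^*(T)$ measures the difficulty of the problem itself.

We show that it does. On each trial an algorithm returns the marginal at a requested vertex and then receives a new factor at that vertex. We charge it only for the numbers it moves to and from memory. For every tree $T$, every number of labels $k\ge2$ and almost all parameters, the optimal cost per trial is
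$$\Theta\big(k^2\,\chi^*(T)\big),$$
with absolute constants. If requests are drawn independently from a distribution $\pi$, the optimal cost is $\Theta(k+k^2\chi(T,\pi))$, where $\chi(T,\pi)$ is the least expected depth of a request in a cover. So although a trial brings only $k$ new numbers, on average the equivalent of a constant fraction of a $k\times k$ matrix must be read at every level of the hierarchy.

Section 2 defines the problem and the model of computation. Section 3 gives a lower bound for each individual request sequence, and Section 4 derives the optimal bounds for trees. Section 5 treats general graphs and gives the competitive algorithm. All proofs are in the technical appendices.

**Previous work.** Upper bounds for online marginalization were given in [3, 1] for trees and in [4] for general graphs. We know of no earlier lower bound that reflects the shape of the tree, or that has the form $k^2\log n$, even on a path.

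The closest result is the $\Omega(\log n)$ bound of Pătraşcu and Demaine [5] for partial sums. We use their binary tree over time, and Lemma 10 adapts their information transfer argument. Since $L$ trials receive only $kL$ numbers, that argument can certify only $k$ per level. We obtain $k^2$ by also counting the information that two time intervals must *share*. Our model is close to the history-dependent algebraic computation trees of [6], and counting transcendence degree is classical [7]. The eigenvector argument in Lemma 11 is Chang's [8]. The passage to the worst case uses a theorem of Czerwiński, Nadara and Pilipczuk [9].

Covers are also studied as search trees on trees. There, centroid trees are known to be nearly optimal [13], splaying is statically optimal [12], and $\mathcal O(\log\log n)$-competitive algorithms exist [10, 11]. These guarantees compare search trees with other search trees, whereas ours compare with all arithmetic algorithms. Our competitive algorithm uses the preferred paths of [16, 10, 11], and its analysis uses a potential modelled on that of [17]. Optimality on each individual tree has recently been studied for decremental minima and sums [14, 15].

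## 2 Online marginalization and its cost

**Graph-theoretical preliminaries.** Throughout, $G$ is a connected graph with $n\ge3$ vertices, written $T$ when it is a tree. Logarithms are to base 2. For $R\subseteq V(G)$, the neighbourhood $N(R)$ is the set of vertices outside $R$ that are adjacent to $R$. The **median** of three vertices of a tree is the unique vertex lying on all three paths between them.

**Definition 1.** *An **elimination tree** of $G$ consists of a root $r\in V(G)$, whose subtrees are elimination trees of the components of $G-r$. We write $R_y$ for the vertex set of the subtree at $y$. The root has depth $0$. The **treedepth** $\mathrm{td}(G)$ is one plus the least height of an elimination tree. For a distribution $\pi$ on $V(G)$ we define*
$$\chi(G,\pi):=\min\sum_v\pi(v)\,\mathrm{depth}(v)=\min\sum_{y\ne r}\pi(R_y),$$
*with the minimum taken over elimination trees.*

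Every connected vertex set has a unique highest vertex $y$ in an elimination tree, and is contained in $R_y$.

The splitting vertices of a hierarchical cover in the sense of [1] form an elimination tree of $T$ with its leaves removed, and conversely. Thus $\chi^*(T)$ is the treedepth of that smaller tree, and
$$\mathrm{td}(T)-1\le\chi^*(T)\le\mathrm{td}(T).$$
We call an elimination tree of $T$ a **2-cover** if $|N(R_y)|\le2$ for all $y$. These are the 2-hierarchical covers of [1], once a dummy edge is attached to each leaf. By [1, Theorem 6] there is a 2-cover of height $\mathcal O(\chi^*(T))$.

**The online problem.** Let $\mathbb N_k:=\{1,\dots,k\}$ with $k\ge2$. Each edge $e$ has a fixed positive symmetric $k\times k$ matrix $\theta_e$, and $\Theta:=(\theta_e)$. At the start of trial $t$ each vertex $v$ has a positive data vector $d^t_v$, and $\mathcal D^t:=(d^t_v)$. A labelling $\mu\in\mathbb N_k^{V(G)}$ has probability
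$$P^t(\mu):=\frac1{Z^t}\prod_{(u,v)\in E(G)}\theta_{(u,v)}(\mu(u),\mu(v))\prod_{v\in V(G)}d^t_v(\mu(v)).$$
For a distribution $P$ on labellings, $P_A$ denotes the table of its joint marginal on the vertex set $A$.

On trial $t$ the algorithm is given a vertex $v_t$ and outputs $\hat p_t:=P^t_{\{v_t\}}$. It then receives a **factor** $x_t\in(0,\infty)^k$, which multiplies the data at $v_t$ entrywise. We call $\sigma:=\langle v_1,\dots,v_m\rangle$ the **request sequence**.

This is the access pattern of TREE-HEDGE [1]. Replacing a data vector instead of multiplying it changes the cost by $\mathcal O(k)$. If queries and updates are separate operations, our lower bounds apply to the sum of their costs.

### 2.1 The model of computation

**Definition 2.** *An **algorithm** has countably many memory cells, each holding a real number. Their initial contents may depend arbitrarily on $(G,\Theta,\mathcal D^1,\sigma)$. Each trial starts with empty registers, and $x_t$ is delivered into registers. A trial is a finite sequence of instructions of the following kinds:*

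1. *read a cell into a register, write a register to a cell, or output a register;*
2. *load a rational constant, or apply $+,-,\times,\div$ to two registers;*
3. *compare two registers.*

*The next instruction, including its address, may depend arbitrarily on $(G,\Theta,\mathcal D^1,\sigma)$ and on the outcomes of all earlier comparisons. The outputs must be exact. The **cost** of a trial is $k$ plus its number of reads and writes.*

Arithmetic and control are free. A real-RAM program with running time $\tau$ therefore has cost $\mathcal O(\tau)$, so lower bounds on cost are lower bounds on time. A randomized algorithm that never errs is covered by fixing its coins. The algorithms in our upper bounds do not use future requests.

Some parameters make the problem trivial. For instance, if every $\theta_e$ is the all-ones matrix then the labels are independent. We call $\Theta$ **generic** if its entries $\theta_e(a,b)$, $a\le b$, are algebraically independent over $\mathbb Q(\mathcal D^1)$. Lebesgue-almost every $\Theta$ is generic.

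Our lower bounds hold for generic $\Theta$ and almost all factors $(x_1,\dots,x_m)$. They concern exact answers, and make no claim about approximate inference or bounded-precision words.

## 3 A lower bound for every request sequence

A dyadic interval is a set of trials of the form $\{i2^j+1,\dots,(i+1)2^j\}$. If both halves of a dyadic interval meet $\{1,\dots,m\}$, their intersections $I$ (earlier) and $J$ (later) with $\{1,\dots,m\}$ form a **sibling pair**. There are $m-1$ sibling pairs. Let $A(I):=\{v_t:t\in I\}$. We measure in two ways how the requests of $I$ and $J$ are interleaved.

**Definition 3.** *For $A,B\subseteq V(G)$, let $\nu(A,B)$ be the largest number of disjoint connected vertex sets that each meet both $A$ and $B$.*

*In a tree, a connected set $R$ is **crossed** by $(A,B)$ if the median of some three vertices of $A\cap R$ lies on the path between some two vertices of $B\cap R$. Repeated vertices are allowed. Let $\kappa(A,B)$ be the largest number of disjoint crossed sets.*

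*Summing over sibling pairs, we define*
$$W_1(\sigma):=\sum_{(I,J)}\nu(A(I),A(J)),\qquad W_2(\sigma):=\sum_{(I,J)}\max\{\kappa(A(I),A(J))-1,\,0\}.$$

Observe that $\kappa\le\nu$, so $W_2\le W_1$. Also $W_1(\sigma)\ge m-1$, since $G$ is connected.

**Theorem 4.** *Let $\Theta$ be generic and let $\sigma$ be any request sequence. For almost all factors, every algorithm makes at least $(k-1)W_1(\sigma)$ reads. If the graph is a tree, it also makes at least $\frac16\binom k2W_2(\sigma)$ reads.*

The idea of the second bound is as follows. When an interval of trials begins, its factors are still unknown. The numbers read during the interval must therefore determine the whole joint distribution of the labels at its requested vertices. On a tree they then also determine the distribution at the medians of those vertices.

Each crossed set supplies a vertex at which the earlier interval of a sibling pair has this knowledge. The later interval has it too, if we give it what the earlier interval would have written on one other input, together with $\mathcal O(k)$ numbers per crossed set. Each such vertex accounts for $\binom k2$ independent parameters. So either many numbers pass from one interval to the other, or the numbers read in the two intervals are highly dependent. Both quantities can be summed over all sibling pairs without counting a read twice.

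## 4 The cost of marginalization on a tree

The following is our main result. We write $\pi_{\min}$ for the smallest positive probability of $\pi$.

**Theorem 5.** *The following hold, with absolute implied constants, for every tree $T$ and every $k\ge2$.*

1. *The algorithm of [1] has cost $\mathcal O(k^2\chi^*(T))$ on every trial. For each $m\ge64n$ there is a request sequence of length $m$ on which every algorithm has total cost $\Omega(m\,k^2\chi^*(T))$.*
2. *Let the requests be drawn independently from a distribution $\pi$. On a suitable 2-cover, the algorithm of [1] has expected cost $\mathcal O(k+k^2\chi(T,\pi))$ per trial. For each $m\ge64/\pi_{\min}$, every algorithm has expected total cost $\Omega(m(k+k^2\chi(T,\pi)))$.*

*The lower bounds hold for generic $\Theta$ and almost all factors.*

For example, the cost is $\Theta(k^2)$ on a star. It is $\Theta(k^2\log n)$ on a path, which is the case of a hidden Markov model. On the star-path of [1], formed by joining $n/\log n$ paths of length $\log n$ at one vertex, it is $\Theta(k^2\log\log n)$.

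**Running time.** For fixed $k$, Theorem 5 also determines the optimal running time on every tree. For growing $k$ it determines the worst-case time whenever the diameter of $T$ is $\mathcal O(\chi^*(T))$, as for complete $d$-ary trees with $d\ge2$. This is because a variant in [1] takes time $\mathcal O(k^2\,\mathrm{diameter}(T))$. On other trees the algorithm of [1] may multiply two $k\times k$ matrices at each level. Our model charges $\mathcal O(k^2)$ for such a product, so a gap in arithmetic time remains there.

## 5 General graphs and LAZY-COVER

Beyond trees, the role of $\chi^*$ is played by treedepth.

**Theorem 6.** *Let $G$ have treewidth $w$. There is an algorithm that takes time $k^{\mathcal O(w)}\mathrm{td}(G)$ per trial. For each $m\ge64n$ there is a request sequence of length $m$ on which, for generic $\Theta$ and almost all factors, every algorithm has total cost*
$$\Omega\Big(m\,k\max\Big\{\frac{\mathrm{td}(G)}{w+1},\ \log\mathrm{td}(G)\Big\}\Big).$$

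For fixed $k$ and $w$, the optimal time per trial is therefore $\Theta(\mathrm{td}(G))$ on every graph. Since $w<\mathrm{td}(G)$, we also obtain a statement with no assumption on treewidth: for fixed $k$, a class of graphs admits constant time per trial if and only if its treedepth is bounded.

We now turn to individual sequences, where a fixed cover can be slow if the requests have locality.

**Covers of graphs.** A **cover** of $G$ is a rooted tree whose nodes $y$ carry a connected set $R_y$ and a nonempty splitting set $S_y\subseteq R_y$. The root carries $V(G)$, and the children of $y$ carry the components of $R_y\setminus S_y$. Lemma 18 gives a cover of height less than $\mathrm{td}(G)$ with $|S_y\cup N(R_y)|\le3w+6$ for all $y$.

We define two tables at each node, from the leaves upwards. The table $\Gamma_y$ is indexed by labellings of $S_y\cup N(R_y)$. It is the product of

- the data on $S_y$,
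- the matrices of the edges from $S_y$ to $S_y\cup N(R_y)$, and
- the tables $\psi_c$ of the children $c$ of $y$.

The table $\psi_y$ is obtained from $\Gamma_y$ by summing out the labels of $S_y$. Each vertex and each edge is used at exactly one node, so at the root $\psi$ is the normalising constant.

**The algorithm.** Each node has at most one **preferred** child, and initially it has none. We store $\Gamma^\circ_y$, which is $\Gamma_y$ with the factor of the preferred child omitted. If that child is $c$, then $\psi_y=L_y\psi_c$ for a matrix $L_y$ determined by $\Gamma_y^\circ$. If there is no preferred child, $L_y$ is the column $\psi_y$.

The preferred children partition the cover into downward paths. The product of the matrices $L_y$ along a path is the table $\psi$ of its top node. We keep each path in a balanced binary tree that caches partial products. Splitting a path, joining two paths, or changing one matrix then takes $\mathcal O(\log\mathrm{td}(G))$ matrix products.

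> **Switch** (node $z$; new preferred child $c'$, or none):
> 1. If $z$ has a preferred child $c$, split its path below $z$ and multiply $\Gamma_z^\circ$ by $\psi_c$.
> 2. If $c'$ is given, divide $\Gamma^\circ_z$ by $\psi_{c'}$ and join the path of $c'$ below $z$.
> 3. Recompute $L_z$.
>
> **Trial** (vertex $v_t\in S_y$):
> 1. If $y$ has a preferred child, switch $y$ to none.
> 2. While the top node $c'$ of the path of $y$ is not the root, switch the parent of $c'$ to $c'$.
> 3. Let $\ell$ be the product of $L_z$ over the proper ancestors $z$ of $y$, taken from the root down. The joint marginal on $S_y\cup N(R_y)$ is proportional to the pointwise product of $\ell$ and $\Gamma_y^\circ$. Output its marginal at $v_t$.
> 4. Multiply $\Gamma^\circ_y$ by $x_t$ and recompute $L_y$.

Figure 1: LAZY-COVER

**Theorem 7.** *On a graph of treewidth $w$, LAZY-COVER processes any request sequence $\sigma$ of length $m\ge n$ in total time*
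$$k^{\mathcal O(w)}\cdot\log\mathrm{td}(G)\cdot\log\log n\cdot W_1(\sigma).$$
*Hence for fixed $k$ and $w$, generic $\Theta$ and almost all factors, its running time is within a factor $\mathcal O((\log\log n)^2)$ of the cost of every algorithm on $\sigma$, including algorithms designed for $\sigma$.*

## References

[1] Mark Herbster, Stephen Pasteris, and Fabio Vitale. Online sum-product computation over trees. In *NIPS*, 2012.

[2] Judea Pearl. Reverend Bayes on inference engines: A distributed hierarchical approach. In *AAAI*, pages 133–136, 1982.

[3] Arthur L. Delcher, Adam J. Grove, Simon Kasif, and Judea Pearl. Logarithmic-time updates and queries in probabilistic networks. *J. Artif. Int. Res.*, 4:37–59, 1996.

[4] Özgür Sümer, Umut A. Acar, Alexander T. Ihler, and Ramgopal R. Mettu. Adaptive exact inference in graphical models. *Journal of Machine Learning Research*, 12:3147–3186, 2011.

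[5] Mihai Pătraşcu and Erik D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 35(4):932–963, 2006.

[6] Gudmund S. Frandsen, Johan P. Hansen, and Peter Bro Miltersen. Lower bounds for dynamic algebraic problems. *Information and Computation*, 171(2):333–349, 2001.

[7] Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[8] Joseph T. Chang. Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency. *Mathematical Biosciences*, 137(1):51–73, 1996.

[9] Wojciech Czerwiński, Wojciech Nadara, and Marcin Pilipczuk. Improved bounds for the excluded-minor approximation of treedepth. In *ESA*, 2019. Full version: arXiv:1904.13077.

[10] Erik D. Demaine, Dion Harmon, John Iacono, and Mihai Pătraşcu. Dynamic optimality—almost. *SIAM J. Comput.*, 37(1):240–251, 2007.

[11] Prosenjit Bose, Jean Cardinal, John Iacono, Grigorios Koumoutsos, and Stefan Langerman. Competitive online search trees on trees. In *SODA*, 2020.

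[12] Benjamin Aram Berendsohn and László Kozma. Splay trees on trees. In *SODA*, 2022.

[13] Benjamin Aram Berendsohn, Ishay Golinsky, Haim Kaplan, and László Kozma. Fast approximation of search trees on trees with centroid trees. In *ICALP*, 2023.

[14] Benjamin Aram Berendsohn. Universally optimal decremental tree minima. arXiv:2602.15977, 2026.

[15] Benjamin Aram Berendsohn and Marek Sokołowski. Fast decremental tree sums in forests. arXiv:2605.06555, 2026.

[16] Daniel D. Sleator and Robert E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[17] John Iacono and Özgür Özkan. Mergeable dictionaries. In *ICALP*, 2010.

[18] Marek Cygan et al. *Parameterized Algorithms*. Springer, 2015.

# Technical Appendices

## A Proof of Theorem 4

### A.1 Preliminaries: proof of Theorem 4

Fix a generic $\Theta$, a sequence $\sigma$ and an algorithm. Let $K_0$ be the countable field generated by $\Theta$, $\mathcal D^1$ and the initial memory. Fix factors $x=(x_1,\dots,x_m)$ whose $km$ entries are algebraically independent over $K_0$. Almost all $x$ have this property. The entries of $\Theta$ are then algebraically independent over $\mathbb Q(\mathcal D^1,x)$.

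During the run on $x$, each register holds the value of a rational function of $x$ over $K_0$. Such a function vanishes at $x$ only if it is identically zero. Hence every comparison has the same outcome near $x$. So there is an open box $U\ni x$ on which the algorithm executes one fixed sequence of instructions.

For an interval $I$ of trials, let $F_I$ be the field generated over $\mathbb Q$ by the factors received and the values read during $I$, in the run on $x$. We write $\operatorname{trdeg}$ for transcendence degree over $\mathbb Q$. For a sibling pair we define the **transferred** and the **shared** information:
$$\mathrm{tr}(I,J):=\text{the number of reads during $J$ of cells last written during $I$},$$
$$\mathrm{sh}(I,J):=\operatorname{trdeg}F_I+\operatorname{trdeg}F_J-\operatorname{trdeg}F_{I\cup J}\ \ge0.$$

**Lemma 8.** *If the run makes $\rho$ reads, then $\sum_{(I,J)}\mathrm{tr}(I,J)\le\rho$ and $\sum_{(I,J)}\mathrm{sh}(I,J)\le\rho$.*

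*Proof.* Two distinct trials are separated by exactly one sibling pair, so each read is counted at most once in the first sum. The second sum telescopes to
$$\sum_t\operatorname{trdeg}F_{\{t\}}-\operatorname{trdeg}F_{\{1,\dots,m\}}\le(\rho+km)-km.\qquad\square$$

Call a value read during $I$ **old** if its cell has not been written since $I$ began.

**Lemma 9.** *Consider the run on any point of $U$, and an interval $I$ with first trial $s$. The entries of $P^s_{A(I)}$ lie in the field $E$ generated over $\mathbb Q$ by the old values of $I$.*

*Proof.* Replace the factors of $I$ by rational vectors $(z_t)_{t\in I}$, staying in $U$. The instructions and the old values are unchanged, so all outputs during $I$ now lie in $E$. Since $\hat p_t\cdot z_t=Z^{t+1}/Z^t$, the field $E$ contains
$$\prod_{t\in I}\hat p_t\cdot z_t=\mathbb E_{\mu\sim P^s}\prod_{t\in I}z_t(\mu(v_t)).$$
The right side is a polynomial in $z$ whose nonzero coefficients are the entries of $P^s_{A(I)}$. It takes values in $E$ at all rational points of an open box. By interpolation its coefficients lie in $E$. $\square$

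**Lemma 10.** *For every sibling pair, $\mathrm{tr}(I,J)\ge(k-1)\,\nu(A(I),A(J))$.*

*Proof.* Let $P$ be the distribution at the start of $J$. Let $K$ be generated over $K_0$ by the factors preceding $I$. An old value of $J$ either lies in $K$ or is counted by $\mathrm{tr}(I,J)$. By Lemma 9 it suffices to find $(k-1)\nu$ elements of $\mathbb Q(P_{A(J)})$ that are algebraically independent over $K$.

Choose $\nu$ disjoint paths, the $i$th joining $a_i\in A(I)$ to $b_i\in A(J)$. A path may be a single vertex. Choose $t_i\in I$ with $v_{t_i}=a_i$. For $\beta<k$, the probability $P(\mu(b_j)=\beta)$ is a rational function over $K$ of the factors of $I$. For $\alpha<k$ we have
$$x_{t_i}(\alpha)\,\frac{\partial P(\mu(b_j)=\beta)}{\partial x_{t_i}(\alpha)}=\operatorname{Cov}_P\big(\mathbf 1[\mu(a_i)=\alpha],\ \mathbf 1[\mu(b_j)=\beta]\big).$$
The determinant of this square matrix of covariances is a rational function of $\Theta$ over $\mathbb Q(\mathcal D^1,x)$.

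Evaluate that function with the identity matrix on the edges of the paths and the all-ones matrix elsewhere. The normalising constant remains positive. Labels are now constant along each path and independent between paths. The matrix is therefore block diagonal. Each block is the covariance matrix of $k-1$ label indicators under a positive distribution on $\mathbb N_k$, and is nonsingular.

The determinant is thus a nonzero function, and so it is nonzero at the generic $\Theta$. By the Jacobian criterion the $(k-1)\nu$ probabilities are algebraically independent over $K$ as functions. So are their values, because the factors of $I$ are algebraically independent over $K$. $\square$

For the rest of this appendix the graph is a tree. For nonempty $A\subseteq V(T)$, the **hull** of $A$ is the smallest subtree containing $A$. The **closure** $\bar A$ consists of $A$ and the vertices of degree at least three in the hull. It contains the median of any three vertices of $A$. Cutting the hull at $\bar A$ yields $|\bar A|-1$ paths, which we call the **links** of $A$.

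Let $P$ be the distribution given by $\Theta$ and any positive data. Define
$$M_{u|z}(a,j):=P(\mu(u)=a\mid\mu(z)=j).$$
This matrix is a product of positive diagonal matrices and the matrices $\theta_e$ on the path from $u$ to $z$. It is therefore invertible, and its columns sum to one. We use the following observation twice.

$(*)$ *If $M$ is invertible with column sums one, and $\delta$ has distinct entries, then the entries of $M$ are algebraic over the field generated by the entries of $M\operatorname{diag}(\delta)M^{-1}$.*

Indeed, $\delta_j$ is a root of the characteristic polynomial, and column $j$ of $M$ is the unique eigenvector for $\delta_j$ whose entries sum to one.

**Lemma 11.** *The entries of $P_{\bar A}$ are algebraic over $\mathbb Q(P_A)$.*

*Proof.* It suffices to add one vertex $z\in\bar A\setminus A$ at a time. Take $u,v,u'\in A$ in different components of $T-z$, and let $q$ be the distribution of $\mu(z)$. For $\eta\in\mathbb Q^k$ define the matrix
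$$C_\eta(a,b):=\sum_j\eta(j)\,P(\mu(u)=a,\ \mu(v)=b,\ \mu(u')=j).$$
Conditional independence given $\mu(z)$ yields
$$C_\eta=M_{u|z}\operatorname{diag}(M_{u'|z}^\top\eta)\operatorname{diag}(q)M_{v|z}^\top,\qquad C_\eta C_{\mathbf 1}^{-1}=M_{u|z}\operatorname{diag}(M_{u'|z}^\top\eta)M_{u|z}^{-1}.$$
Since $M_{u'|z}$ is invertible, some rational $\eta$ makes the entries of $M_{u'|z}^\top\eta$ distinct. By $(*)$, the matrix $M_{u|z}$ is algebraic over $\mathbb Q(P_A)$. By symmetry so is $M_{v|z}$.

Let $A'$ be the part of $A$ in the component of $T-z$ containing $u$, and let $A'':=A\setminus A'$. Viewing the tables as matrices, we have
$$P_{\{u\}\cup A''}=M_{u|z}P_{\{z\}\cup A''},\qquad P_{\{v\}\cup A'}=M_{v|z}P_{\{z\}\cup A'}.$$
Hence $P_{\{z\}\cup A''}$ and $P_{\{z\}\cup A'}$ are algebraic. They determine $P_{\{z\}\cup A}$ rationally, because the labels of $A'$ and $A''$ are independent given $\mu(z)$. $\square$

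**Lemma 12.** *Let $P=P^t$ in the run on $x$. For every nonempty $Y\subseteq V(T)$ we have $\operatorname{trdeg}\mathbb Q(P_Y)\ge\binom k2(|Y|-1)$.*

*Proof.* By Lemma 11 we may assume $Y=\bar Y$. For each link, with ends $c$ and $d$, consider the $\binom k2$ odds ratios
$$\frac{P_{\{c,d\}}(a,b)\,P_{\{c,d\}}(k,k)}{P_{\{c,d\}}(a,k)\,P_{\{c,d\}}(k,b)},\qquad1\le a\le b<k.$$
They are rational functions of $\Theta$ over $\mathbb Q(\mathcal D^1,x)$. A polynomial relation over $\mathbb Q$ among the ratios of all links would therefore hold identically in $\Theta$.

Choose one edge $e$ in each link, and substitute the identity matrix on all other edges of $T$. Then $P_{\{c,d\}}(a,b)=f(a)\theta_e(a,b)g(b)$ for positive vectors $f$ and $g$, and the ratios become
$$\frac{\theta_e(a,b)\,\theta_e(k,k)}{\theta_e(a,k)\,\theta_e(k,b)}.$$
Each of these contains a variable $\theta_e(a,b)$ that occurs in no other. They are algebraically independent, so no relation exists. $\square$

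### A.2 Conclusion: proof of Theorem 4

**Lemma 13.** *On a tree, every sibling pair satisfies*
$$\mathrm{sh}(I,J)+5\,\mathrm{tr}(I,J)\ge\binom k2\big(\kappa(A(I),A(J))-1\big).$$

*Proof.* Write $A:=A(I)$, $B:=A(J)$ and $\kappa:=\kappa(A,B)$. We may assume $\kappa\ge1$. Let $P$ be the distribution at the start of $J$. Take disjoint crossed sets $R_1,\dots,R_\kappa$, and let $a_i\in R_i$ be a median that witnesses the crossing. The set $Y:=\{a_1,\dots,a_\kappa\}$ lies in $\bar A$ and in the hull of $B$. We show that $P_Y$ is algebraic over $F_I$, and also over a small extension of $F_J$.

*The earlier interval.* By Lemma 9, $F_I$ contains the marginal on $A$ at the start of $I$. It also contains the factors of $I$, all of which are at vertices of $A$. Multiplying and normalising shows that $F_I$ contains $P_A$. By Lemma 11, $P_Y$ is algebraic over $F_I$.

*A second run.* Call $i$ **inner** if $a_i\notin\bar B$. In that case $a_i$ is interior to a link of $B$, whose ends we call $c_i$ and $d_i$. This link is part of the path between two vertices of $B\cap R_i$, so it lies in $R_i$. Different inner indices therefore have different links.

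For inner $i$ there is a vertex $u_i\in A\cap R_i$ whose nearest vertex in the hull of $B$ is $a_i$. To see this, consider the three vertices with median $a_i$. Either one of them is $a_i$, or they lie in three components of $T-a_i$. Only two components of $T-a_i$ meet the hull of $B$.

For each inner $i$, choose a trial of $I$ that requests $u_i$, and multiply its factor entrywise by a vector $f_i$. We take the $f_i$ close enough to $\mathbf 1$ that the new factor sequence lies in $U$. Since $M_{u_i|a_i}$ is invertible, we can also arrange that
$$\delta_i:=M_{u_i|a_i}^\top f_i$$
has distinct entries. Here and below the matrices $M$ are those of $P$. In the run on the new factors, the distribution at the start of $J$ is
$$P'(\mu)\propto P(\mu)\prod_{i\text{ inner}}f_i(\mu(u_i)).$$

Fix an inner $i$ and drop its subscript. Let $q$ be the distribution of $\mu(a)$ under $P$. We claim that there are positive diagonal matrices $\Lambda$ and $\Lambda'$ with
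$$P_{\{c,d\}}=M_{c|a}\operatorname{diag}(q)M_{d|a}^\top,\qquad P'_{\{c,d\}}=\Lambda\,M_{c|a}\operatorname{diag}(\delta)\operatorname{diag}(q)M_{d|a}^\top\,\Lambda'.\tag1$$
Indeed, under $P$ the labels of $c$, $d$ and $u$ are independent given $\mu(a)$. This gives the first identity and the term $\operatorname{diag}(\delta)$. For $j\ne i$, the hull vertex nearest to $u_j$ is $a_j$, which is not on this link. So $u_j$ is separated from $a$ by $c$ or by $d$. By the Markov property, the factors behind $c$ contribute a positive function of $\mu(c)$, and those behind $d$ contribute a positive function of $\mu(d)$. These functions and the normalising constant make up $\Lambda$ and $\Lambda'$.

*The later interval.* Let $F^+$ be obtained from $F_J$ by adjoining

- the values that the $\mathrm{tr}(I,J)$ transferred reads return in the second run, and
- the diagonal entries of $\Lambda$ and $\Lambda'$ for every inner $i$.

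Lemma 10 and the inequalities $\kappa\le\nu(A,B)$ and $2k\le4(k-1)$ give
$$\operatorname{trdeg}F^+\le\operatorname{trdeg}F_J+\mathrm{tr}(I,J)+2k\kappa\le\operatorname{trdeg}F_J+5\,\mathrm{tr}(I,J).\tag2$$

The two runs execute the same instructions and agree before $I$. Hence $F^+$ contains the old values of $J$ in both runs. By Lemmas 9 and 11, both $P_{\bar B}$ and $P'_{\bar B}$ are algebraic over $F^+$. By (1), so is
$$\Lambda^{-1}P'_{\{c,d\}}\Lambda'^{-1}P_{\{c,d\}}^{-1}=M_{c|a}\operatorname{diag}(\delta)M_{c|a}^{-1}.$$
By $(*)$, $M_{c|a}$ is algebraic over $F^+$. Therefore so are $\operatorname{diag}(q)M_{d|a}^\top=M_{c|a}^{-1}P_{\{c,d\}}$ and the table $P_{\{c,a,d\}}$.

Given the labels of $\bar B$, the labels of the inner $a_i$ are independent, and the distribution of $\mu(a_i)$ depends only on $\mu(c_i)$ and $\mu(d_i)$. It follows that $P_{\bar B\cup Y}$, and hence $P_Y$, is algebraic over $F^+$.

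*Counting.* The field $\mathbb Q(P_Y)$ is algebraic over both $F_I$ and $F^+$. Subadditivity of transcendence degree over $\mathbb Q(P_Y)$ gives
$$\operatorname{trdeg}F_{I\cup J}\le\operatorname{trdeg}(F_IF^+)\le\operatorname{trdeg}F_I+\operatorname{trdeg}F^+-\operatorname{trdeg}\mathbb Q(P_Y).$$
The lemma now follows from (2) and Lemma 12. $\square$

*Proof of Theorem 4.* Let $\rho$ be the number of reads. Summing Lemma 10 over sibling pairs and applying Lemma 8 gives $\rho\ge(k-1)W_1(\sigma)$. The left side of Lemma 13 is nonnegative, so on a tree the same summation gives $6\rho\ge\binom k2W_2(\sigma)$. $\square$

## B Proof of Theorem 5

### B.1 Preliminaries: proof of Theorem 5

We first recall the caching scheme of [1], in order to count its memory accesses.

**Lemma 14** ([1]). *Given a 2-cover of $T$, a trial at $v$ can be performed at cost $\mathcal O(k+k^2\,\mathrm{depth}(v))$.*

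*Proof.* Use the tables $\psi_y$ of Section 5, with $S_y=\{y\}$. Each has at most $k^2$ entries. Store these, and also the vector $\gamma_y$, which is the product of the data at $y$ and the tables $\psi_c$ of the children with $N(R_c)=\{y\}$.

Each vertex of $N(R_y)$ has exactly one neighbour in $R_y$. That neighbour is either $y$ or lies in the set of one child. So $\psi_y$ is determined by $\gamma_y$ and at most two $k\times k$ tables, each an edge matrix or the table of a child. At the root $r$ the normalising constant is $\sum_a\gamma_r(a)$.

A new factor at $v$ changes stored tables only at $v$ and its ancestors. They are recomputed upwards, and a vector $\gamma$ is corrected by dividing out the old table of its child. The probability $\hat p_t(a)$ is the ratio by which the normalising constant would change if the factor were the indicator of $a$. It is therefore determined by the same stored numbers. $\square$

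For $j\ge1$, let $s_j\ge1$ be the largest number of disjoint connected sets in $T$ that each have $\pi$-mass at least $2^{-j}$. Define
$$\lambda:=\sum_{j\ge1}2^{-j}(s_j-1).$$
A **centroid** of a weighted tree is a vertex whose removal leaves components of at most half the total weight. One always exists.

**Lemma 15.** *We have $\lambda\le2\chi(T,\pi)$, and some 2-cover has expected depth at most $8\lambda$. In particular $\chi(T,\pi)\le8\lambda$.*

*Proof.* In any elimination tree, disjoint connected sets have distinct highest vertices. So at least $s_j-1$ non-root vertices $y$ have $\pi(R_y)\ge2^{-j}$. Summing over $j$ gives $\lambda\le2\sum_{y\ne r}\pi(R_y)$, which proves the first claim.

We build a 2-cover from the top. Let $R$ be the current set and let $z$ be a centroid of $R$. If $|N(R)|\le1$, split at $z$. If $N(R)=\{c,d\}$, split at the vertex $z'\in R$ of the path from $c$ to $d$ that is nearest to $z$. In both cases every child has at most two neighbours.

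If $z'\ne z$, the child containing $z$ has one neighbour and is split next at its own centroid. Every other child lies in a component of $R-z$. Thus in all cases each grandchild of $R$ has mass at most $\pi(R)/2$.

The root is a centroid, so every non-root $y$ has $\pi(R_y)\le1/2$. Let $n_j$ count the non-root $y$ with $2^{-j}\le\pi(R_y)<2^{1-j}$. By the halving property, those of even depth have disjoint sets $R_y$, and so do those of odd depth. Hence $n_j\le2s_j$.

If $n_j>0$, some child of the root has mass between $2^{-j}$ and $1/2$. Its complement is connected and has mass at least $1/2$, so $s_j\ge2$. Therefore $n_j\le4(s_j-1)$ for all $j$. The expected depth is at most $\sum_j2^{1-j}n_j\le8\lambda$. $\square$

**Lemma 16.** *If $\sigma$ consists of $m\ge64/\pi_{\min}$ independent draws from $\pi$, then $\mathbb E\,W_2(\sigma)=\Omega(m\,\chi(T,\pi))$.*

*Proof.* We first show that any five vertices of a tree, with repetitions allowed, can be divided into three and two so that the median of the three lies on the path between the two.

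Let $z$ be a centroid for the five vertices with unit weights. Group them by their component of $T-z$, with each copy of $z$ in a group of its own. Groups have size at most two, and at most two groups have size two. Choose two vertices from different groups, including one from each group of size two. Then $z$ lies on the path between them. The other three are in different groups, so their median is $z$.

Now fix $j$, put $L:=2^{j+4}$, and consider a sibling pair with $|I|=|J|=L$. Take $s_j$ disjoint connected sets of mass at least $2^{-j}$, and arrange them in $\lfloor s_j/2\rfloor$ couples.

The number of requests that one set receives during one interval is binomial with mean at least $16$. By Chebyshev's inequality it is at most two with probability at most $16/14^2<1/12$. So with probability at least $2/3$, both sets of a couple receive at least three requests in each interval.

Condition on which trials fall in each of the two sets, and suppose this event holds. In one set, the first three requests of $I$ and the first two of $J$ are independent and identically distributed. The ten divisions of five vertices into three and two are therefore equally likely, so the set is crossed with probability at least $1/10$. The two sets are conditionally independent. Hence both are crossed with probability at least $1/150$.

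The quantity $\max\{\kappa-1,0\}$ is at least the number of couples in which both sets are crossed. Its expectation is thus at least $(s_j-1)/300$.

If $2L\le m$, there are at least $m/(4L)$ sibling pairs with $|I|=|J|=L$. This condition holds for all $j\le j_0:=\lceil\log(1/\pi_{\min})\rceil$. Therefore
$$\mathbb E\,W_2(\sigma)\ge\frac m{64\cdot300}\sum_{j=1}^{j_0}2^{-j}(s_j-1).$$
For $j\ge j_0$, the number $s_j$ equals the size of the support of $\pi$. So the last sum is at least $\lambda/2$, and Lemma 15 completes the proof. $\square$

**Lemma 17.** *Let $H$ be a tree with $N\ge2$ vertices and maximum degree at most three. For each $m\ge64N$ there is a request sequence on $H$ of length $m$ with $W_2(\sigma)=\Omega(m\log N)$.*

*Proof.* In an elimination tree of $H$ every vertex has at most three children. So fewer than $3^i/2$ vertices have depth less than $i$. For uniform $\pi$ this gives $\chi(H,\pi)\ge\frac12\max\{1,\lfloor\log_3N\rfloor\}$. Apply Lemma 16 and choose a sequence on which $W_2$ is at least its expectation. $\square$

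### B.2 Conclusion: proof of Theorem 5

We use the following result [9, Theorem 1.4]. A graph $G$ of treewidth $w$ has a subgraph $H$ which is a tree of maximum degree at most three and satisfies
$$\mathrm{td}(H)\ge\log_3\Big(\frac{1+\sqrt5}2\Big)\cdot\frac{\mathrm{td}(G)}{w+1}.$$
We may assume that $H$ has an edge. Splitting repeatedly at centroids shows that $\mathrm{td}(H)\le1+\log|V(H)|$. Consequently
$$\log|V(H)|=\Omega\big(\mathrm{td}(G)/(w+1)\big).\tag3$$

*Proof of Theorem 5.* For part 1, the upper bound is Lemma 14 applied to a 2-cover of height $\mathcal O(\chi^*(T))$. For the lower bound, take $H\subseteq T$ as in (3), with $w=1$, and the sequence given by Lemma 17. A set crossed in $H$ is crossed in $T$. Hence $W_2(\sigma)=\Omega(m\,\chi^*(T))$ in $T$, and Theorem 4 applies.

For part 2, Lemma 15 gives a 2-cover of expected depth at most $16\chi(T,\pi)$, and Lemma 14 gives the upper bound. There are finitely many sequences of length $m$, so for almost all factors Theorem 4 holds for all of them at once. By Lemma 16 the expected number of reads is $\Omega(m\,k^2\chi(T,\pi))$. Each trial costs a further $k$ by definition. $\square$

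## C Proof of Theorem 6

**Lemma 18.** *A graph $G$ of treewidth $w$ has a cover of height less than $\mathrm{td}(G)$ with $|S_y|\le w+2$ and $|N(R_y)|\le2w+4$ for all $y$.*

*Proof.* We use a standard fact [18, Chapter 7]: for every $X\subseteq V(G)$ there is a set $S$ of at most $w+1$ vertices such that each component of $G-S$ contains at most half of $X$.

Fix an elimination tree of least height. Given $R_y$, let $z$ be its highest vertex in that tree. Take $S$ for $X=N(R_y)$, and put $S_y:=\{z\}\cup(S\cap R_y)$.

The set of a child lies in one component $C$ of $G-S$. Its neighbours lie in $\{z\}\cup S\cup(C\cap N(R_y))$. By induction there are at most $1+(w+1)+(w+2)$ of them. The highest vertex of the child is strictly deeper than $z$, which bounds the height. $\square$

*Proof of Theorem 6.* Store $\Gamma_y$ and $\psi_y$ for the cover of Lemma 18. Each table has at most $k^{3w+6}$ entries. A factor at $v\in S_y$ changes only the tables of $y$ and its ancestors. We recompute them upwards, at each node dividing out the old positive table of the child and multiplying in the new one. The marginal is found from $k$ such passes with indicator factors, whose results are not stored. The time is $k^{\mathcal O(w)}\mathrm{td}(G)$.

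For the lower bound, let $H\subseteq G$ be any tree of maximum degree at most three that has an edge. For requests in $H$, the value of $W_1$ in $G$ is at least the value of $W_2$ in $H$. Lemma 17 and Theorem 4 thus give a sequence of cost $\Omega(m\,k\log|V(H)|)$.

The tree in (3) gives the first term of the maximum. For the second, a depth-first search tree is an elimination tree, so $G$ contains a path with at least $\mathrm{td}(G)$ vertices. Take this path as $H$. $\square$

## D Proof of Theorem 7

### D.1 Preliminaries: proof of Theorem 7

Consider a dyadic block of $2^h$ trials, with $h\ge1$. Its dyadic subintervals are the nodes of a complete binary tree of height $h$. A node **branches** in a set $\tau$ of trials if both of its halves meet $\tau$.

For such a node $u$, let $g_\tau(u)$ be the distance to its nearest proper ancestor that branches in $\tau$. If there is none, let $g_\tau(u):=\mathrm{depth}(u)+1$. Then $1\le g_\tau(u)\le h$. We define
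$$\Phi(\tau):=\sum_{u\text{ branches in }\tau}\log g_\tau(u).$$
This potential is nonnegative, and it is zero on singletons.

When disjoint nonempty sets $\tau$ and $\tau'$ are merged, a node is **new** if it branches in $\tau\cup\tau'$ but in neither part. A **change** is a pair of consecutive elements of $\tau\cup\tau'$ that come from different parts.

**Lemma 19.** *If a merge has $c$ new nodes, then its number of changes is at most*
$$2\big(\Phi(\tau)+\Phi(\tau')-\Phi(\tau\cup\tau')\big)+(10+4\log h)\,c.$$

*Proof.* The nodes that meet both sets form a subtree $Q$ containing the root. The leaves of $Q$ are exactly the new nodes. The nodes with exactly one child in $Q$ therefore form at most $2c-1$ maximal downward chains.

For a node in a chain, the child outside $Q$ meets at most one of the two sets. Colour the node by that set, if there is one. A coloured node branches in its own set and in the union, but not in the other set. An uncoloured chain node branches in none of them. Let $\rho$ be the total number of times the colour alternates along the chains.

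The subtrees hanging to the left of a chain are consecutive in time, and so are those hanging to its right. Each leaf of $Q$ has two further subtrees. Every one of these subtrees meets at most one of the two sets. Thus $\tau\cup\tau'$ is divided into at most $6c$ consecutive groups, with at most $2\rho$ changes inside the groups. So there are at most $2\rho+6c$ changes.

It remains to bound $\rho$. The merge does not increase $g$ at a node that already branches, and the new nodes add at most $c\log h$ to the potential.

Consider a chain with $r$ alternations of colour. Let $\ell_i$ be the distance between the two coloured nodes of the $i$th alternation, counted from the top. For $i\ge2$, the value of $g$ at the lower node falls from at least $\ell_{i-1}+\ell_i$ to $\ell_i$. Since $\ell_{i-1}+\ell_i\ge2\sqrt{\ell_{i-1}\ell_i}$, the potential on this chain falls by at least
$$\sum_{i=2}^r\Big(1+\tfrac12\log\ell_{i-1}-\tfrac12\log\ell_i\Big)\ge r-1-\tfrac12\log h.$$
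Summing over the chains gives
$$\Phi(\tau)+\Phi(\tau')-\Phi(\tau\cup\tau')\ge\rho-2c-2c\log h,$$
and the lemma follows. $\square$

Fix an elimination tree of $G$. Call a pair of trials $s<t$ a **turn** if no trial strictly between them requests a vertex of $R_y$, where $y$ is the lowest common ancestor of $v_s$ and $v_t$.

**Lemma 20.** *If $m\ge n$, the number of turns is $\mathcal O(W_1(\sigma)\log\log n)$.*

*Proof.* Divide time into dyadic blocks of length $2^h$, where $n\le2^h<2n$. If a turn has $s$ and $t$ in different blocks, then $t$ is the first request to $R_y$ in its block, and $(y,t)$ determines $s$. There are at most $n\lceil m/n\rceil\le2m$ such turns, which is $\mathcal O(W_1(\sigma))$.

Now fix a block, and let $\tau_y$ be its set of trials that request a vertex of $R_y$. We build these sets from the leaves upwards. To build $\tau_y$, first add the trials that request $y$, one at a time. Then add the sets $\tau_c$ of the children of $y$, one at a time. Each addition that combines two nonempty sets is a merge. A turn within the block is a change in the merge that first brings its two trials together.

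To a merge at $y$ we assign a vertex set, consisting of $y$ and the sets $R_c$ of the children added so far, including the current one. This set is connected, and it contains the requests of all the merged trials. For any two merges, either the output of one is contained in an input of the other, or their vertex sets are disjoint.

Consider the dyadic interval of a sibling pair $(I,J)$. Once it branches in a set, it branches in every superset. So the merges in which it is new have pairwise disjoint vertex sets. Each of these sets meets both $A(I)$ and $A(J)$. The interval is therefore new in at most $\nu(A(I),A(J))$ merges.

Sum Lemma 19 over all merges in all blocks. The potential terms telescope to a nonpositive number. Hence there are at most $(10+4\log h)W_1(\sigma)$ turns within blocks. $\square$

### D.2 Conclusion: proof of Theorem 7

*Proof of Theorem 7.* We first check correctness. A switch changes no table $\psi$, and it keeps each stored $\Gamma^\circ$ consistent with the preferred children. Its division is valid because all tables $\psi$ are positive.

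After step 2 of a trial, the path from the root to $y$ is preferred and $\Gamma^\circ_y=\Gamma_y$. The row vector $\ell$ is indexed by labellings of $N(R_y)$. By the definition of the tables, it is the product of all data and edge matrices not used in the subtree of $y$, summed over the labels outside $R_y\cup N(R_y)$. This justifies step 3. Each proper ancestor of $y$ omits from $\Gamma^\circ$ the only child table that depends on the data at $v_t$. So step 4 restores all stored tables.

Each switch, and the rest of each trial, takes time $k^{\mathcal O(w)}\log\mathrm{td}(G)$. It remains to count the switches.

A node $z$ is switched on trial $t$ only if $v_t\in R_z$, and then at most once. The cover has at most $n$ nodes, so at most $n$ switches occur on the first request to their set $R_z$. For any other switch, let $s<t$ be the previous trial with $v_s\in R_z$. The vertices $v_s$ and $v_t$ are not in the same child of $z$. Thus $R_z$ is the smallest set of the cover containing both, and $(s,t)$ determines $z$.

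Refine the cover to an elimination tree by removing the vertices of each splitting set one at a time. Every set of the cover is a set of this elimination tree. So the smallest elimination set containing $v_s$ and $v_t$ lies in $R_z$, and $(s,t)$ is a turn. By Lemma 20 and $n\le m\le W_1(\sigma)+1$, the number of trials and switches together is $\mathcal O(W_1(\sigma)\log\log n)$. This proves the time bound.

Finally, repeated use of balanced separators gives $\mathrm{td}(G)\le(w+1)(1+\log n)$. For fixed $k$ and $w$ the running time is therefore $\mathcal O((\log\log n)^2\,W_1(\sigma))$. By Theorem 4, every algorithm has cost at least $W_1(\sigma)$. $\square$
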